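# Who Explores in a Private Social Recommender System? Exact Network Factors for an Exponential-Mechanism Learner on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhou et al. let service providers share noisy ratings with their one-hop neighbors and recommend through the exponential mechanism. Their regret bound contains a network factor $G_u$. We determine how far this factor can be improved for a version of their rule with finitely many items and context cells, locally perturbed binary ratings, and a temperature and confidence term inversely proportional to the sample count. On every graph, almost surely, the agents who keep exploring an inferior item form a disjoint union of cliques. Each clique asymptotically pays the regret of one isolated agent, and every other agent pays a bounded amount on that item. A system of strict linear inequalities decides exactly which sets of explorers have positive probability. This gives all possible values of the network factor. The largest is the independence number, on a star with $n\ge3$ agents the only value is $n-1$, and on a tree every value exceeds $n/3$. The proof establishes almost sure localization of a repulsive growth process on arbitrary finite graphs.

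**Index Terms**—Recommender system, differential privacy, exponential mechanism, online learning, social network, regret lower bound, localization.

## 1 Introduction

### 1.1 Motivation

In a distributed recommender system, an agent that tries an inferior item bears the loss, while its neighbors learn the outcome for free. The total regret therefore depends on how exploration is divided over the network.

Zhou et al. [1] study this question for their algorithm T-PriDO. They bound the number of samples of an inferior item cluster by $G_u$ times a single-agent threshold, and they list $G_u$ for four networks. Their second algorithm appoints a dominating set of leaders and replaces $G_u$ by the size of that set. Both results are upper bounds. They leave open which factor the uncoordinated network actually pays. We answer this question on every graph for the rule in Section 2.

### 1.2 Related Work and Technical Comparison

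*Bandits on networks.* Sharing with one-hop neighbors was studied in [2], [3], and clique-cover upper bounds appear in [4]. Celis and Salehi [5] show that an agent's regret can be bounded if its neighbors explore enough. The closest lower bounds are those of Kolla et al. [3], for the expected regret of non-altruistic, individually consistent policies. Their lower and upper factors are $n/3$ and $\lfloor n/2\rfloor$ on a ring, and $1$ and $n-1$ on a fixed star. They close the second gap for stars that grow with the horizon. We treat one family of rules and obtain its exact almost sure behavior. The rules use the exponential mechanism [6] with item-dependent temperatures, an idea also found in [7], [8].

*Public goods.* In the game of Bramoullé and Kranton [9], stable outcomes are independent sets in which every outsider has at least two neighbors. These are the special cases of our stable panels in which all cliques are single vertices.

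*Growth processes.* We reduce learning to a process in which a particle added at a vertex lowers the arrival rates throughout its closed neighborhood. Shcherbakov and Volkov studied this process on cycles [10], [11]. For the attractive process, in which a particle raises those rates, Menshikov and Shcherbakov [12] proved localization on a maximal clique of an arbitrary graph. We borrow their idea of selecting vertices by decreasing rate. In the repulsive case a discarded vertex can return, so a different argument is needed. For vertex-reinforced walks, Benaïm and Tarrès [13] prove localization with positive probability on the complementary structures, complete multipartite subgraphs, together with their boundaries. We know of no published almost sure localization theorem for the repulsive process on general graphs.

### 1.3 Contributions

1) We prove that the repulsive process localizes on every finite graph, for bounded i.i.d. increments with positive mean (Theorem 1).

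2) For Algorithm 1, we show that each agent's normalized regret converges almost surely, and that all agents outside a union of cliques eventually stop exploring a given item (Theorem 2).

3) We characterize the sets of explorers that occur with positive probability (Theorem 3). This gives the best almost sure upper and lower bounds on the network factor of Algorithm 1.

4) We evaluate these bounds on the four networks of [1] and compare them with the domination number (Theorem 4).

Section 2 gives the model. Section 3 analyzes the growth process, and Section 4 applies it to regret. Section 5 treats specific networks, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 System Model

**Agents.** The network is an undirected graph $G=(W,E)$ with $n$ vertices. We write $N[v]$ for the closed neighborhood of $v$, and $M_{uv}=\mathbf 1\{u\in N[v]\}$.

**Items and users.** There are finitely many items and context cells. In each round every agent $v$ receives a user, who lies in cell $x$ with probability $\pi_v(x)>0$, independently of everything else. Item $k$ earns an independent Bernoulli rating with mean $\mu_{x,k}$. Each cell has a unique best item, and $\Delta_{x,k}$ denotes the gap. The pair $(x,k)$ is *inferior* if $\Delta_{x,k}>0$.

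**Learning rule.** Fix $\varepsilon,\beta>0$, $\xi\ge0$ and $p\ge1$, and put $\Upsilon(t)=\xi(\ln t)^p$. In the current cell, let $\Sigma_k^v$ be the sum of the noisy ratings of item $k$ produced in $N[v]$ in earlier rounds. Let $Q_k^v$ be one plus their number.

> **Algorithm 1** (agent $v$, round $t$)
>
> 1. Compute $\Phi_k=(\Sigma_k^v+\Upsilon(t))/Q_k^v$ for every item.
> 2. Recommend $k$ with probability proportional to $\exp\big(\beta Q_k^v(\Phi_k-\max_{k'}\Phi_{k'})\big)$.
> 3. Add $\mathrm{Lap}(1/\varepsilon)$ noise to the rating and clip it to $[0,1]$, obtaining $\tilde r$.
> 4. Share the cell, the item and $\tilde r$ with $N[v]$.

Algorithm 1 differs from T-PriDO as follows. The partitions are frozen, sharing is always on, and noise is added once per rating. The sensitivity of $\Phi_k$ is taken to be $1/Q_k^v$, and the confidence term is $\Upsilon/Q_k^v$ in place of a square root. Our regret results concern Algorithm 1. They are not lower bounds for arbitrary algorithms.

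### 2.2 Adversary Model

A rating is used only through $\tilde r$. The entire transcript is therefore $\varepsilon$-differentially private with respect to any one rating, even if all other agents collude. Context cells are not protected. Direct integration gives

$$\tilde\mu_{x,k}:=\mathbb E\tilde r=\frac{1-\chi}2+\chi\mu_{x,k},\qquad \chi=1-\frac{1-e^{-\varepsilon}}{\varepsilon}\in(0,1).$$

### 2.3 Performance Analysis

The regret $R(T)$ is the sum of the gaps of all recommendations in the first $T$ rounds. Its natural scale is

$$\ell(T)=\ln T+\beta\Upsilon(T).$$

**Definition 1.** A nonempty set $S\subseteq W$ is a *panel* if every component of $G[S]$ is a clique. We call these components the cliques of $S$, and $Z(S)$ is their number. *Shares* are positive numbers $(q_v)_{v\in S}$ that sum to one on each clique. The *load* of $u$ is $L_u=\sum_{v\in S}M_{uv}q_v$. The panel is *stable* if some shares satisfy

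$$L_u>1\quad\text{for every }u\notin S.\tag{1}$$

We put $\mathcal Z(G)=\{Z(S):S\text{ is a stable panel}\}$.

## 3 The Exploration Chain

### 3.1 Description

The state is $y\in\mathbb R^W$. Vertex $v$ has *rate* $\lambda_v=e^{-y_v}$, and $\lambda(A)=\sum_{v\in A}\lambda_v$. At each step one vertex *fires*, with $v$ chosen with probability $\lambda_v/\lambda(W)$. An independent weight $w$ is then added to $y_u$ for all $u\in N[v]$. The weights are i.i.d., with $|w|\le b$ and mean $\bar w>0$. Let $S_\infty$ be the set of vertices that fire infinitely often. The letters $c,C$ denote positive constants that may change from line to line.

A *restricted chain* chooses, in proportion to the rates, within an allowed set $A_s$ determined by the past. The *hazard* of a forbidden vertex $u$ at step $s$ is $\lambda_u/\lambda(A_s)$. Let $h_s$ be the sum of these hazards. For a stopping time $T\le\infty$ and an event $\mathcal E$ determined by time $T$,

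$$\mathbb P(\mathcal E,\text{ only allowed vertices fire before }T)=\mathbb E^{\rm res}\Big[\mathbf 1_{\mathcal E}\prod_{s<T}(1+h_s)^{-1}\Big].\tag{2}$$

The product is at least $\exp(-\sum h_s)$, and it vanishes exactly when $\sum h_s=\infty$.

### 3.2 A Single Panel

Let $S$ be a panel with $Z$ cliques. A vertex outside $S$ is *neutral* if its neighbors in $S$ are exactly one clique, to which it is *attached*.

Choose a leader in each clique, and write $y_1,\dots,y_Z$ for the leaders' coordinates. If $v$ is in $S$ or is neutral, let $\rho_v$ be its rate divided by the rate of its leader. A firing in $S$ changes no $\rho_v$. A firing of a neutral vertex changes no $\rho_v$ with $v\in S$. Either kind of firing moves exactly one leader.

Let $\bar y$ be the mean of the $y_i$, and let $V=(\sum_i(y_i-\bar y)^2)^{1/2}$.

**Lemma 1.** Let $B$ be a possibly empty set of neutral vertices attached to one clique, and suppose $\rho_v\le C_0$ on $S$. There are positive constants $\eta_0,\omega,V_0,c,C$, depending only on $n$, $C_0$ and the law of $w$, with the following property. If the allowed set is $S$, or is $S\cup B$ with $\sum_B\rho_v\le\eta_0$, then $\Gamma=e^{\omega V}$ satisfies

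$$\mathbb E[\Gamma_{s+1}\mid\text{past}]\le(1-c)\Gamma_s+C\,\mathbf 1\{V_s\le V_0\}.\tag{3}$$

This remains true if the firings of $B$ carry arbitrary weights in $[-b,b]$.

*Proof:* Leader $i$ moves with probability at most $Ce^{-(y_i-\min_{i'} y_{i'})}$. The expected excess of the moving leader over the minimum is therefore at most $C$. Such a move changes $V$ by at most $b$ in absolute value, and increases it by at most $(2w(y_i-\bar y)+b^2)/(2V)$. Since $\bar y-\min_i y_i\ge V/Z^{3/2}$, the drift of $V$ is at most $-c$ when $V$ is large. Arbitrary weights on $B$ alter the drift by at most $2b\eta_0$. A second-order expansion with small $\eta_0$ and $\omega$ gives (3). □

A step is *balanced* if $V\le V_0$. By (3), the waiting time $N$ for a balanced step satisfies

$$\mathbb P(N>s)\le(1-c)^s\,\Gamma_0.\tag{4}$$

**Lemma 2.** Fix a state and a panel $S$, and take shares proportional to the rates within each clique. In the chain restricted to $S$, almost surely, each $v\in S$ fires $(q_v/Z+o(1))s$ times in $s$ steps, and $y_u=(\bar wL_u/Z+o(1))s$ for all $u\in W$. In the unrestricted chain, the event that only $S$ ever fires has positive probability if and only if (1) holds.

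*Proof:* In the restricted chain the shares are constant. By (3), $\mathbb E\Gamma_s$ is bounded, so $V_s=O(\ln s)$ almost surely. The leaders' coordinates sum to $(\bar w+o(1))s$, so each equals $(\bar w/Z+o(1))s$. Within a clique the successive pairs (vertex, weight) are i.i.d. The strong law gives the first assertion.

The total hazard of $u\notin S$ is thus finite if $L_u>1$ and infinite if $L_u<1$. Suppose $L_u=1$, and let $L_{u,i}$ be the part of the load coming from clique $i$. Condition on the sequence of firing cliques and weights. This fixes the balanced steps, of which there are infinitely many, and leaves the choices within cliques independent.

The process $X=y_u-\sum_iL_{u,i}y_i$ now has independent, bounded, centered increments. Its lower limit along the balanced steps is almost surely less than $+\infty$. Indeed, $X$ converges if its variance is bounded, and otherwise the central limit theorem and Kolmogorov's zero–one law apply. At a balanced step the hazard is at least $ce^{-X}$, so its sum diverges. Now apply (2). □

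### 3.3 Ladders

Rates can differ by arbitrarily many orders of magnitude, so we work with sequences of initial states, normalized by $\lambda(W)=1$. The sequence index is suppressed. In this subsection and the next, $O$, $o$ and $\asymp$ refer to that index, and $O_P$ means bounded in probability. We pass to subsequences freely, so that all ratios under discussion converge in $[0,\infty]$. For a nonempty set $U$, let $\operatorname{top}(U)$ consist of its vertices with $\lambda_v\asymp\max_U\lambda$.

**Definition 2.** A *ladder* of height $m\ge1$ consists of panels $S_1\subsetneq\dots\subsetneq S_m$, all with the same number $Z$ of cliques, and scales $\delta_1=1,\delta_2,\dots,\delta_m$. Put $S_0=\emptyset$ and $U_0=W$, and let $U_j$ be the set of vertices neutral for $S_j$. For $1\le j\le m$ we require

$$\lambda_v\asymp\delta_j\text{ on }S_j\setminus S_{j-1},\qquad\lambda_v=O(\delta_j)\text{ on }U_{j-1},\qquad\lambda_v=o(\delta_j)\text{ on }U_j.$$

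The ladder is *complete* if $U_m=\emptyset$. It is *split* if $\operatorname{top}(U_m)$ contains two nonadjacent vertices attached to the same clique.

We have $U_j\subseteq U_{j-1}$ and $S_m\setminus S_j\subseteq U_j$, so $\delta_{j+1}=o(\delta_j)$. Each vertex outside $S_m\cup U_m$ lies in $U_{j-1}\setminus(S_j\cup U_j)$ for exactly one $j$. We say that it is *rejected at stage $j$*.

To a complete or split ladder we associate a restricted chain, called its *run*. Choose the leaders in $S_1$. If the ladder is complete, put $B=\emptyset$. If it is split, let $B$ contain all vertices of $U_m$ attached to the clique of the split pair. The run allows $S_m\cup B$ until some $v\in B$ has $\rho_v\ge\eta\delta_m$, and only $S_m$ afterwards. Here $\eta>0$ is a sufficiently small constant, so Lemma 1 applies throughout.

**Lemma 3.** In the run, each vertex $u$ rejected at stage $j$ has a stopping time $T_u\le\infty$ with these properties.

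(a) Its total hazard before $T_u$ is $O_P(1)$.

(b) The supremum of $\lambda_u/\lambda(S_m)$ over balanced steps up to $T_u$ is $O_P(\delta_j)$.

(c) On $\{T_u<\infty\}$, step $T_u$ is balanced, $\delta_j\lambda(S_m)/\lambda_u=O_P(1)$ at that step, and $u$ has a non-neighbor in every clique of $S_j$.

*Proof:* Write $\delta=\delta_j$. Let $L_i$ be the load that $u$ receives from clique $i$ of $S_m$, with shares proportional to the rates, and put $L=\sum_iL_i$. These numbers are constant during the run. We have

$$L_i(1-L_i)=O(\delta),\qquad L-1=O(\delta).$$

This is trivial for $j=1$, and for $j\ge2$ it holds because $u$ is neutral for $S_{j-1}$. Let $\kappa=\lim(L-1)/\delta$.

Suppose $u$ is adjacent to a whole clique of $S_j$. The corresponding $L_i$ is $1-o(\delta)$. Since $u$ is not neutral, another clique contributes at least $c\delta$, so $\kappa>0$. Hence $\kappa\le0$ implies that $u$ has a non-neighbor in every clique of $S_j$.

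If $\kappa=0$, some clique $i_0$ therefore has $L_{i_0}(1-L_{i_0})\ge c\delta$. For $j\ge2$, take the clique to which $u$ was attached. For $j=1$, take the clique with the largest $L_i$.

*A test function.* Choose $e_i=O(\delta)$ with $\sum_ie_i=1-L$, and a small $\theta>0$. Put

$$F=\delta^{-\theta}\exp\Big(\theta\Big[\sum_i(L_i+e_i)y_i-y_u\Big]\Big).$$

The coefficients $L_i+e_i$ sum to one. Hence $F_0=O(1)$, and $\lambda_u/\lambda(S_m)\asymp\delta F^{1/\theta}$ at balanced steps.

A firing of $v$ in clique $i$ multiplies $F$ by $e^{\theta wg}$, where $g=L_i+e_i-M_{uv}$. Given the clique,

$$\mathbb Eg=e_i,\qquad\mathbb Eg^2=L_i(1-L_i)+e_i^2,\qquad\mathbb E|g|=O(\delta).$$

We use $1+a+a^2/3\le e^a\le1+a+a^2$ for $|a|\le1$.

If $\kappa\ne0$, take $e_i=(1-L)/Z$. For small $\theta$, the linear term determines the sign of the drift in every clique. If $\kappa=0$, take $e_i=c_1\theta\delta$ for $i\ne i_0$. These cliques have positive drift, and for small $c_1$ the quadratic term gives clique $i_0$ positive drift too.

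Firings of $B$ have probability at most $n\eta\delta_m$. Choosing $\eta$ after $\theta$, we obtain

$$\mathbb E[F_{s+1}\mid\text{past}]\ \begin{cases}\le(1-c\delta)F_s,&\kappa>0,\\ \ge(1+c\delta)F_s,&\kappa\le0.\end{cases}\tag{5}$$

Also, the absolute change of $\ln F$ in one step is at most $C\theta$ and has conditional mean $O(\delta)$.

*Stopping.* If $\kappa>0$, put $\sigma=T_u=\infty$. Otherwise let $\sigma$ be the first time that $F\ge1$, and let $T_u$ be the first balanced time from $\sigma$ on. In both cases (5), optional stopping and the maximal inequality give

$$\sup_{s\le\sigma}F_s=O_P(1),\qquad\mathbb E\sum_{s<\sigma}F_s=O(1/\delta).$$

For small $\theta$, (3) gives $\mathbb E[F_{s+1}\Gamma_{s+1}\mid\text{past}]\le(1-c)F_s\Gamma_s+CF_s$. Summing,

$$\mathbb E\sum_{s\le\sigma}F_s\Gamma_s=O(1/\delta).\tag{6}$$

Since $L_i+e_i\ge-C\delta$, the hazard of $u$ is at most

$$e^{\min_iy_i-y_u}\le\delta F^{1/\theta}e^{C\delta V}.\tag{7}$$

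For $j\ge2$ we have $\delta\to0$, so (7) is at most $\delta F^{1/\theta-1}\cdot F\Gamma$. For $j=1$ it is at most $(F\Gamma)^{1/\theta}$, once $C\theta\le\omega$. In either case (6) bounds the hazard before $\sigma$ by $O_P(1)$.

On $\{\sigma<\infty\}$, (6) also gives $\Gamma_\sigma=O_P(1/\delta)$. By (4), both $T_u-\sigma$ and the maximum of $V$ on $[\sigma,T_u]$ are $O_P(\ln(2/\delta))$. The total variation of $\ln F$ on this interval is then $O_P(\delta\ln(2/\delta))=O_P(1)$. With (7), this proves (a)–(c). □

**Lemma 4.** The run of a split ladder has an almost surely finite balanced stopping time $T_B$ with these properties. The total hazard of $U_m$ before $T_B$ is $O_P(1)$. Uniformly up to $T_B$, we have $\rho_v=O_P(\delta_m)$ on $U_m$. At $T_B$, two nonadjacent vertices of $B$ satisfy $\delta_m/\rho_v=O_P(1)$.

*Proof:* Put $P=\sum_B\rho_v$ and $\Lambda=\eta\delta_m$. Let $\nu=o(\delta_m)$ be the initial maximum of $\rho$ on $U_m$.

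The firings of $B$ form an autonomous chain. Vertex $v$ is chosen with probability $\rho_v/P$, and multiplies $\rho_z$ by $e^w$ for each $z\in B\setminus N[v]$. Generate this chain in advance for infinitely many steps, indexed by $r$.

Choose $\psi\in(0,1/2)$ with $\mathbb Ee^{-2\psi w}<1$. Then $\rho_v^{-\psi}$ is a supermartingale for $v\in B$. For $v\in U_m\setminus B$, a firing of $B$ multiplies $\rho_v$ by $1$ or $e^{-w}$. So $\rho_v^{\psi}$ is a supermartingale, and $\sup\rho_v=O_P(\nu)$.

*Growth is fast.* For the split pair $u,z$, the process $f=(\rho_u\rho_z)^{-\psi}$ has drift at most $-cf(\rho_u+\rho_z)/P$. Therefore

$$\mathbb E\sum_r(\rho_u\rho_z)^{1/2-\psi}/P_r=O(\nu^{-2\psi}),\qquad\sup_r\frac{\nu^2}{\rho_u\rho_z}=O_P(1).$$

It follows that $\sum_r1/P_r$ is almost surely finite, and

$$\sum_r1/P_r=O_P(1/\nu).\tag{8}$$

In particular, the first index $K$ with $\max_B\rho\ge\Lambda$ is finite.

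*Growth ends with a pair.* The $K$-th firing is made by some $z$, and it lifts a non-neighbor $u$ from at least $\Lambda e^{-b}$ to at least $\Lambda$. Fix any nonadjacent $u,z\in B$ and a large constant $A$. Let $\sigma$ be the first index with $\rho_z\ge\Lambda/A$. The drift of $\rho_z$ is at least $\bar w\rho_u\rho_z/P$, so

$$\mathbb E\sum_{r<\sigma}\rho_u\rho_z/P_r\le C\Lambda/A.$$

Vertex $z$ fires with probability $\rho_z/P$. Hence the probability that it fires before $\sigma$ while $\rho_u\ge\Lambda e^{-b}$ is at most $C/A$. The probability that $\rho_z$ falls below $\Lambda/A^2$ after $\sigma$ is at most $A^{-\psi}$. A union bound over pairs shows that the last firing vertex has $\Lambda/\rho_z=O_P(1)$.

*Return to balance.* Condition on the autonomous chain. Inequality (3) still holds. Let $\tau_r$ be the time in the run just after the $r$-th firing of $B$, with $\tau_0=0$. For $r<K$, the probability that $B$ fires at a step in $[\tau_r,\tau_{r+1})$ is at most $P_r$, and is at least $cP_r$ if the step is balanced. Summing (3) gives

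$$\mathbb E\sum_{\tau_r\le s<\tau_{r+1}}\Gamma_s\le C(\mathbb E\Gamma_{\tau_r}+1/P_r),$$

and therefore $\mathbb E\Gamma_{\tau_{r+1}}\le CP_r\,\mathbb E\Gamma_{\tau_r}+C$. Since $P_r\le n\eta$ is small, $\mathbb E\Gamma_{\tau_r}\le C$ for all $r\le K$, and $\mathbb E\tau_K\le C\sum_r1/P_r$.

Let $T_B$ be the first balanced time from $\tau_K$ on. By (4) and (8), $T_B-\tau_K=O_P(1)$ and $T_B=O_P(1/\nu)$. The first estimate bounds the hazard of $B$, and the second bounds that of $U_m\setminus B$. □

### 3.4 Localization

**Theorem 1.** On every finite graph and from every initial state, $S_\infty$ is almost surely a stable panel. Each $v\in S_\infty$ fires with limiting frequency $q_v/Z(S_\infty)$, for random shares satisfying (1).

*Proof:* By Lemma 2, (2) and the Markov property, it suffices to show that $S_\infty$ is a panel. Let $H(y)$ be the probability from state $y$ that it is not, and suppose $H$ is positive somewhere. By Lévy's zero–one law there are sequences of states with $H\to1$. Call them *critical*. For every stopping time $T$,

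$$\mathbb E[1-H(y(T));\,T<\infty]\le1-H(y(0)).\tag{9}$$

Consequently, starting from a critical sequence, any events in $\{T<\infty\}$ with probabilities bounded below contain outcomes whose states at $T$ form another critical sequence.

Let $Z$ be the largest size of an independent subset of $\operatorname{top}(W)$, over all critical sequences. We consider only ladders with $Z$ cliques.

Some critical sequence has a complete ladder. Take a sequence attaining $Z$, and let $S_1$ be an inclusion-maximal panel with $Z$ cliques in $\operatorname{top}(W)$. While $U_j\ne\emptyset$, extend $S_j$ to a maximal such panel $S_{j+1}\subseteq S_j\cup\operatorname{top}(U_j)$. By maximality no vertex of $\operatorname{top}(U_j)$ remains neutral, so Definition 2 holds.

If some critical sequence has a split ladder, choose one of least height. Otherwise choose a critical sequence with a complete ladder, and put $T_B=\infty$. In its run, let $T$ be the minimum of $T_B$ and all the $T_u$.

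With probability at least $1/2$, all the bounds of Lemmas 3 and 4 hold up to $T$ with one large constant. These bounds include the total hazard. By (2), the same event has probability bounded below in the unrestricted chain. Along a subsequence, so does one of the three cases below.

In the last two cases, (9) yields a new critical sequence at time $T$. In that sequence the rates are $\asymp\delta_j$ on $S_j\setminus S_{j-1}$ and $O(\delta_j)$ on $U_{j-1}$, for all $j\le m$. Hence $S_1,\dots,S_j$ is still a ladder for every $j<m$.

*Case 1: $T=\infty$.* The ladder is complete and only $S_m$ fires. Then $S_\infty\subseteq S_m$ is a panel, contradicting $H\to1$.

*Case 2: $T=T_u<\infty$, with $u$ rejected at stage $j$.* Now $\lambda_u\asymp\delta_j$. If $j=1$, then $u$ and one non-neighbor from each clique of $S_1$ form an independent set of size $Z+1$ in $\operatorname{top}(W)$. If $j\ge2$, then $u$ has a non-neighbor in $S_j\setminus S_{j-1}$ attached to the same clique of $S_{j-1}$. The ladder of height $j-1$ is then split.

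*Case 3: $T=T_B<\infty$.* Two nonadjacent vertices of $B$ have rates $\asymp\delta_m$. If $m=1$, they and the leaders of the other cliques form an independent set of size $Z+1$ in $\operatorname{top}(W)$. If $m\ge2$, the ladder of height $m-1$ is split.

Cases 2 and 3 contradict the choice of $Z$ or of the ladder. □

**Remark 1.** Constant weights are allowed. They give the growth model of [12] with its two parameters equal and negative.

## 4 Regret Analysis

### 4.1 Reduction to the Chain

Fix a cell, drop it from the notation, and label its best item $1$. For an inferior item $k$, put

$$D_k^v=\beta(Q_k^v\tilde\mu_1-\Sigma_k^v),\qquad y_v=D_k^v-\ln\pi_v.$$

A recommendation of $k$ by $v$ adds $w=\beta(\tilde\mu_1-\tilde r)$ to $y$ throughout $N[v]$. These weights are bounded and i.i.d., with mean $\bar w=\beta\chi\Delta_k$.

For use in Theorem 3, we allow each agent, from some fixed round on, to run Algorithm 1 on a *menu* of items in each cell. Every menu contains the best item.

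**Lemma 5.** Let $A\ne\emptyset$ be the set of agents with $k$ on their menus. Almost surely, the sequence of recommendations of $k$ eventually coincides with one of countably many exploration chains on $G[A]$. Moreover, $\min_{v\in A}D_k^v=(1+o(1))\ell(t)$.

*Proof:* All statements hold almost surely for large $t$.

*Counts.* Suppose some items on an agent's menu have bounded counts. If $\xi=0$, their exponents in Algorithm 1 are bounded. If $\xi>0$, one of them has the largest $\Phi$ in every late round. Either way the agent recommends one of them with probability bounded below, a contradiction. Thus all empirical means on the menu converge.

The exponent of an inferior menu item is then at most $\beta\Upsilon-\bar wQ_k^v/2$. Its probability is at most $t^{-2}$ once $Q_k^v\ge C\ell(t)$. By Borel–Cantelli, the network makes $O(\ell(t))$ inferior recommendations by round $t$. Hence $Q_1^v\ge ct$ and $\Phi_1=\tilde\mu_1+O(t^{-1/3})$. For every agent this gives

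$$\beta Q_k^v(\Phi_k-\Phi_1)=\beta\Upsilon(t)-D_k^v+O(t^{-1/4}).\tag{10}$$

*Level.* Fix a small $d>0$ and $v\in A$. In a round with $D_k^v\le\beta\Upsilon+(1-2d)\ln t$, agent $v$ recommends some inferior item with probability at least $ct^{2d-1}$. This follows from (10) if $\Phi_1$ is largest, and is immediate otherwise.

By a Chernoff bound and Borel–Cantelli, that inequality cannot hold throughout $[t-t^{1-d},t]$, since there would be $ct^d$ inferior recommendations. On this interval $\Upsilon$ changes by $o(1)$. Also, $D_k^v$ is a random walk with bounded steps and positive drift that has made $O(\ell(t))$ steps. Its largest decline is therefore $O(\ln\ln t)$. Consequently

$$D_k^v\ge\beta\Upsilon(t)+(1-3d)\ln t.\tag{11}$$

By (10), only finitely many recommendations of $k$ are made with $D_k^v\ge\beta\Upsilon+(1+d)\ln t$. Apply this to the agent who most recently recommended $k$, and let $d\to0$. This proves the assertion about the minimum.

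*Coupling.* By (10) and (11), item $1$ has the largest $\Phi$ on every menu. Given the past, the agents $v\in A$ recommend $k$ independently, with probabilities $(1+O(t^{-1/4}))p_v$, where

$$p_v=e^{\beta\Upsilon(t)}e^{-y_v}\le t^{-1/2}.$$

Define an ideal round in which at most one agent recommends $k$, and $v$ does so with probability $p_v$. Normalize these probabilities if their sum exceeds one. The successive jumps of ideal rounds form the exploration chain.

A true round and an ideal round differ in total variation by $O(t^{-1/4}\sum_vp_v)$. The sum of $t^{-1/4}$ over the rounds in which $k$ is recommended is finite. By the conditional Borel–Cantelli lemma, these distances are therefore summable, and maximally coupled rounds disagree only finitely often.

For each $t_0$, follow the ideal outcomes from round $t_0$, continuing independently after the first disagreement. This gives the required countable family. □

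### 4.2 Exact Regret

**Theorem 2.** Run Algorithm 1 on any graph, under the assumptions of Section 2.1. Almost surely, every inferior pair $(x,k)$ has a stable panel $S_{x,k}$, with shares satisfying (1), such that:

(a) agents outside $S_{x,k}$ recommend $k$ in cell $x$ only finitely often;

(b) each $v\in S_{x,k}$ does so $(q_v+o(1))\,\ell(T)/(\beta\chi\Delta_{x,k})$ times in $T$ rounds.

In particular,

$$\lim_{T\to\infty}\frac{R(T)}{\ell(T)}=\frac1{\beta\chi}\sum_{(x,k)\text{ inferior}}Z(S_{x,k}).\tag{12}$$

*Proof:* Apply Lemma 5 with full menus, and then Theorem 1. By Lemma 2, $\min_vD_k^v=(\bar w/Z+o(1))s$ after $s$ recommendations of $k$. Lemma 5 now gives $s=(Z+o(1))\ell(T)/\bar w$ at round $T$. Agent $v$ makes a fraction $q_v/Z+o(1)$ of these recommendations. □

**Theorem 3.** Under the same assumptions, prescribe any stable panel for each inferior pair. With positive probability, these are the panels in Theorem 2.

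*Proof:* Consider one pair. Let its panel $S$ have shares $q^*$ with loads $L_u^*>1$ outside $S$. Suppose each outsider $u$ has contributed total weight $g_u$. The rates within each clique are then proportional to $\pi_v\exp(-\sum_{u\notin S}M_{uv}g_u)$. Let $L_u(g)$ be the resulting loads, and put

$$f(g)=\sum_{\text{cliques }J\text{ of }S}\ln\sum_{v\in J}\pi_v e^{-\sum_{u\notin S}M_{uv}g_u}+\sum_{u\notin S}L_u^*g_u.$$

Since $\ln\sum_Je^{a_v}\ge\sum_Jq_v^*a_v$, we have $f\ge\sum_Sq_v^*\ln\pi_v$. A smooth function that is bounded below has points with arbitrarily small gradient. Here $\partial f/\partial g_u=L_u^*-L_u(g)$. Thus all outside loads exceed one on a nonempty open set of vectors $g$.

Every recommendation has positive probability in every round, and the support of $w$ is an interval with $0$ in its interior. With positive probability, therefore, the process lies in these open sets for all inferior pairs at some fixed round.

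From that round on, consider the process in which each inferior item is removed from the menus of its outsiders. The shares remain fixed. By Lemmas 5 and 2, every panel member explores infinitely often, and each outsider has $D_k^u=(L_u+o(1))\ell(t)$ with $L_u>1$.

By (10), the unmodified rule would assign a removed item probability at most $t^{-1-c}$ in late rounds, and item $1$ would still have the largest $\Phi$. The likelihood ratio of the unmodified process to the modified one is thus a product of positive factors that are eventually $1-O(t^{-1-c})$. It has a positive limit almost surely. The prescribed outcome has probability one for the modified process, so it has positive probability for Algorithm 1. □

**Remark 2.** An isolated agent has $Z=1$ in (12). Hence $\mathcal Z(G)$ is exactly the set of possible network factors for an inferior pair. It does not depend on the privacy level, the gaps or the traffic. The ratio of network regret to single-agent regret converges to a value between $\min\mathcal Z(G)$ and $\max\mathcal Z(G)$, and both ends have positive probability. By Fatou's lemma, the lower bound on $R(T)/\ell(T)$ also holds in expectation.

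## 5 Results for Specific Networks

Let $\alpha(G)$ be the independence number and $\gamma(G)$ the domination number.

**Theorem 4.**

(a) For every graph, $\max\mathcal Z(G)=\alpha(G)$.

(b) For every graph, $\min\mathcal Z(G)\ge\gamma(G)/(1+\ln n)$. There are arbitrarily large graphs with $2\in\mathcal Z(G)$ and $\gamma(G)\ge\frac12\log_2n$.

(c) For every tree, $\min\mathcal Z(G)\ge(n+1)/3$.

(d) The sets $\mathcal Z(G)$ in Table 1 are exact.

**TABLE 1: Possible network factors of Algorithm 1.**

| Network | $\mathcal Z(G)$ | $\gamma(G)$ |
|---|---|---|
| Fully connected | $\{1\}$ | $1$ |
| No edges | $\{n\}$ | $n$ |
| Star, $n\ge3$ | $\{n-1\}$ | $1$ |
| Ring, $n\ge4$ | $\{\lfloor n/3\rfloor+1,\dots,\lfloor n/2\rfloor\}$ | $\lceil n/3\rceil$ |
| $K_{n/2,n/2}$, even $n\ge4$ | $\{n/2\}$ | $2$ |

*Proof:* (a) Choosing one vertex per clique shows that $Z(S)\le\alpha(G)$. Take an inclusion-maximal panel with $\alpha(G)$ cliques. Each outsider is adjacent to a whole clique, since otherwise there would be a larger independent set. By maximality it is not neutral, so its load exceeds one.

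(b) The shares of a stable panel form a fractional dominating set of weight $Z(S)$. Lovász [14] showed that $\gamma(G)$ is at most $1+\ln n$ times the weight of any such set.

For the example, take two disjoint cliques of size $r\ge2$. For each set of $r+1$ of their vertices, add a new vertex adjacent to exactly that set. Then $n\le4^r$, and uniform shares give every outsider load $1+1/r$. A dominating set with $i<r$ clique vertices must also contain the $\binom{2r-i}{r+1}\ge r-i$ outsiders adjacent to none of them. Thus $\gamma(G)\ge r$.

(c) In a stable panel every outsider meets at least two cliques. In a tree the cliques have at most two vertices, and contracting them leaves a tree. If there are $o$ outsiders, counting edges gives $2o\le Z+o-1$. Hence $n\le2Z+o\le3Z-1$.

(d) In the first two rows no outsider is possible. In a complete bipartite graph, a panel is an edge or a subset of one side. For $n\ge3$, it is stable exactly when it is a whole side with at least two vertices.

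On a ring, a stable panel consists of single vertices and adjacent pairs, separated by single outsiders. If all $Z$ cliques are pairs, the $Z$ outside loads sum to $Z$, contradicting (1). Otherwise, along each run of consecutive pairs, give the first vertices of the pairs strictly increasing shares. Then (1) holds. The possible values are therefore exactly those with $2Z\le n\le3Z-1$. □

**Remark 3.** The four values of $G_u$ listed in [1] are the independence numbers of its four networks. (The values for the star and the ring appear interchanged there; compare [3, Corollaries 2 and 3].) For Algorithm 1, none of them can be lowered as an almost sure bound. On a star the factor is almost surely $n-1$ times the domination number. On the graphs in (b), the uncoordinated network has, with positive probability, a factor smaller than the domination number by order $\log n$.

## 6 Conclusion

For Algorithm 1 with finitely many items and context cells, exploration localizes on a stable panel, and every stable panel can occur. This determines the best almost sure upper and lower network factors on every graph. We have not determined the probabilities of the individual panels. Extending the classification to growing partitions and to square-root confidence terms also remains open.
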